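# Optimal Regret for Observational Learning in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bandit learner that sees the actions, but not the rewards, of a target policy. Durand, Lupu and Precup (2018) proved logarithmic regret for their Target-UCB algorithm with two actions, provided the target gives the optimal action a fixed share of its plays. We treat any number of actions and all reward distributions on $[0,1]$, and we require only logarithmically many optimal plays from the target. We give a new algorithm, a finite-time bound valid for every target, and a lower bound showing that its constant in front of $\ln T$ is optimal. This constant never exceeds the best one achievable without a target, and it can be strictly smaller. One choice of the algorithm's parameter keeps this guarantee against poor targets and gives bounded regret against UCB. We also determine the exact first-order regret of Target-UCB itself. For Bernoulli rewards our requirement on the target is sharp for both algorithms: below it, the regret is polynomial with an explicit exponent.

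## 1. Introduction

An agent that learns by watching another one rarely knows how competent that agent is, or what rewards it collects. Durand et al. (2018) modelled this as a bandit problem in which the learner also observes the actions of a *target*; see also Lupu et al. (2019). Their Target-UCB algorithm shrinks the bonus of UCB (Auer et al., 2002) on actions that the target neglects. Their theorem covers two actions with gap $\Delta$ and an exploration constant $C>3/2$. It assumes that, from some deterministic time on, the target has played the optimal action more than $6\ln t/\Delta^2$ times and in at least a fraction $\alpha$ of the episodes. The leading term of the bound is $6\ln T/\Delta$ for good targets, and of order $\ln T/(\alpha\Delta)$ for poor ones.

Better guarantees are known at either extreme. A learner that ignores the target can attain the lower bound of Lai and Robbins (1985) and Burnetas and Katehakis (1996), for instance with KL-UCB (Cappé et al., 2013; Garivier et al., 2022). A learner that copies the most played action of a suitably tuned UCB has bounded regret (Jung et al., 2020), but this rule has linear regret against poor targets. Mirzaei et al. (2026) propose a free-energy method for targets of unknown quality and compare it experimentally with Target-UCB. Our problem differs from estimating a demonstrator's rewards or beliefs (Guo et al., 2022; Petriconi et al., 2026). It also differs from settings where additional *rewards* are observed (Degenne et al., 2018; Prevost et al., 2025).

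We determine how much a learner can gain from the target while remaining as tolerant of poor targets as Target-UCB. To do so we first find out how tolerant Target-UCB is. It needs no share $\alpha$, only about $\ln t/\mathrm{kl}(\mu_\circ,\mu_\star)$ optimal plays, where $\mu_\star$ and $\mu_\circ$ are the two largest means. We then introduce Target-KL-UCB, which works under the same condition. It is asymptotically optimal whenever the target does not react to the learner and its normalized counts converge. The analysis also gives the exact regret of networks of Target-UCB agents, which Durand et al. (2018) studied by simulation.

## 2. Problem setting

There are $K\ge2$ actions. Action $a$ yields independent rewards from an unknown distribution $\nu_a$ on $[0,1]$ with mean $\mu_a$. We assume that the optimal action $\star$ is unique and that $\mu_\star<1$. Write
$$\Delta_a=\mu_\star-\mu_a,\qquad \mu_\circ=\max_{a\ne\star}\mu_a,\qquad \Delta=\mu_\star-\mu_\circ,\qquad \Delta_{\max}=\max_a\Delta_a .$$
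Let $N_{a,t}$ count the learner's plays of $a$ before episode $t$. The regret accumulated before episode $T$ is
$$R(T)=\sum_{a\neq\star}\Delta_aN_{a,T}.$$

Before episode $t$, the learner sees the target's counts $\tilde N_{a,t}$. These are nonnegative, nondecreasing in $t$, and sum to $t-1$. They need not be integers, so the target may be an average of several agents. The target may be random and may react to the learner. We call it *oblivious* if it is independent of the learner's rewards and internal randomness. An agent that learns on its own is oblivious.

Let $\mathrm{kl}(p,q)$ be the Kullback–Leibler divergence between Bernoulli distributions, and let
$$D(\nu,u)=\inf\{\mathrm{KL}(\nu,\nu'):\ \nu'\text{ is a distribution on }[0,1]\text{ with mean at least }u\}.$$
Without a target, the optimal regret is $(1+o(1))\sum_{a\ne\star}\Delta_a\ln T/D(\nu_a,\mu_\star)$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

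## 3. Algorithm

Let $\hat\nu_{a,n}$ and $\hat\mu_{a,n}$ be the empirical distribution and mean of the learner's first $n$ rewards from $a$, and let $m_{a,t}=\hat\mu_{a,N_{a,t}}$. After playing each action once, Target-UCB maximizes
$$I_{a,t}=m_{a,t}+\sqrt{C\ln t\,\Big(\frac1{N_{a,t}}-\frac1{\tilde N_{a,t}}\Big)_+}. \tag{1}$$

Our algorithm uses the exploration level $\ell_t=\ln t+2\ln(1+\ln t)$. Its only parameter is an *allowance* $g(t)$, the number of target plays of each action that it disregards.

> **Algorithm 1** Target-KL-UCB for rewards in $[0,1]$.
>
> **Parameter:** a function $g\ge0$ with $g(t)=o(t)$, such as $g=0$ or $g(t)=\sqrt t$.
>
> Play each action once. In each episode $t>K$, compute for every $a$
> $$W_{a,t}=(\tilde N_{a,t}-g(t))_+,$$
> $$U_{a,t}=\sup\{u\in[0,1):\ N_{a,t}\,D(\hat\nu_{a,N_{a,t}},u)\le\ell_t\},$$
> $$I_{a,t}=\min\{q\in[m_{a,t},U_{a,t}]:\ W_{a,t}\,\mathrm{kl}(q,U_{a,t})\le\ell_t\},$$
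> and play an action maximizing $I_{a,t}$.

### 3.1 Intuition

The quantity $U_{a,t}$ is the KL-UCB index, the largest plausible mean of $a$. The algorithm then moves back down by the width of a confidence interval based on $W_{a,t}$ samples.

To see why, suppose that the target plays the optimal action often enough to distinguish it from the runner-up. If $a$ were optimal, with a mean of at most $U_{a,t}$, all other means would have to lie below $I_{a,t}$. An action that pays more than $I_{a,t}$ therefore rules out $a$.

In a quadratic approximation, the new bonus is proportional to $(N^{-1/2}-W^{-1/2})_+$. The bonus in (1) is proportional to the larger quantity $(N^{-1}-W^{-1})_+^{1/2}$.

### 3.2 Regret upper-bound

We analyse both algorithms at once, with the following notation.

- For Target-UCB, take any $C>1/2$, set $g=0$ so that $W=\tilde N$, and let $d_t(p,q)=(q-p)^2/(C\ln t)$.
- For Target-KL-UCB, let $d_t(p,q)=\mathrm{kl}(p,q)/\ell_t$, and read $C$ as $3/2$ in all bounds.

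**Assumption 1 (Logarithmically many optimal plays).** For some $\rho>1/\mathrm{kl}(\mu_\circ,\mu_\star)$,
$$\sum_{t\ge1}\mathbb P(W_{\star,t}<\rho\ln t)<\infty .$$

**Remark 1.** Each of the two conditions of Durand et al. (2018) implies Assumption 1 on its own. Their logarithmic condition does so for $g=0$, with a factor of at least 12 to spare, since $\mathrm{kl}(\mu_\circ,\mu_\star)\ge2\Delta^2$. Their share condition does so for every allowance $g$.

The first theorem makes no assumption on the target. Its leading term is at most the target's own regret, and also at most the leading term obtained without a target. The risk of following the target is confined to the term $B_\varepsilon(T)$.

**Theorem 2.** For either algorithm, every target, every $\varepsilon\in(0,\Delta/3)$ and every $T>K$,
$$\mathbb E[R(T)]\le\sum_{a\ne\star}\Delta_a\,\mathbb E\Big[\Big(\frac1{\overline W_{a,T}}+d_T(\mu_a+\varepsilon,\mu_\star-\varepsilon)\Big)^{-1}\Big]+\Delta_{\max}\big(\kappa_\varepsilon+2B_\varepsilon(T)\big),$$
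where $\overline W_{a,T}=\max_{t\le T}W_{a,t}$ and
$$\kappa_\varepsilon=\frac1{\varepsilon^2}\Big(3K+\frac{2C}{2C-1}+2CK\ln\frac{2CK}{\varepsilon^2}\Big),$$
$$B_\varepsilon(T)=\sum_{K<t<T}\mathbb P\big(W_{\star,t}\,\mathrm{kl}(\mu_\circ+2\varepsilon,\mu_\star-\varepsilon)<\ell_t\big).$$
Under Assumption 1, $B_\varepsilon(\infty)<\infty$ for all small enough $\varepsilon$.

Asymptotically, Target-KL-UCB does better still. For $\rho\in[0,\infty]$, let $u(\rho)\in[\mu_\star,1]$ solve $\mathrm{kl}(\mu_\star,u(\rho))=1/\rho$. Define
$$G_a(\rho)=\frac1{D(\nu_a,u(\rho))},\qquad \underline\rho_a=\liminf_{t\to\infty}\frac{W_{a,t}}{\ln t},\qquad \overline\rho_a=\limsup_{t\to\infty}\frac{W_{a,t}}{\ln t}.$$
The function $G_a$ increases strictly from $G_a(0)=0$ to the target-free constant $G_a(\infty)=1/D(\nu_a,\mu_\star)$.

**Theorem 3.** Under Assumption 1, Target-KL-UCB satisfies
$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\ln T}\le\sum_{a\ne\star}\Delta_a\,\mathbb E[G_a(\overline\rho_a)].$$
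If in addition $\mathbb E[\sup_tW_{a,t}]<\infty$ for all $a\ne\star$, then $\sup_T\mathbb E[R(T)]<\infty$.

### 3.3 Regret lower-bounds

Call a learner *$g$-consistent* if $\mathbb E[R(T)]=o(T^\beta)$ for all $\beta>0$, for every bandit and deterministic target that satisfy Assumption 1 with allowance $g$. UCB, KL-UCB, Target-UCB and Algorithm 1 are all $g$-consistent.

**Theorem 4.** For every $g$-consistent learner, and every bandit and oblivious target satisfying Assumption 1,
$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\ln T}\ge\sum_{a\ne\star}\Delta_a\,\mathbb E[G_a(\underline\rho_a)].$$
In particular, Target-KL-UCB is asymptotically optimal whenever $W_{a,t}/\ln t$ converges almost surely in $[0,\infty]$ for each $a\neq\star$.

For Target-UCB, Theorem 2 is exact to first order. This requires neither convergence nor obliviousness.

**Theorem 5.** Under Assumption 1, Target-UCB with $C>1/2$ satisfies
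$$\mathbb E[R(T)]=(1+o(1))\sum_{a\ne\star}\Delta_a\,\mathbb E\Big[\Big(\frac1{\tilde N_{a,T}}+\frac{\Delta_a^2}{C\ln T}\Big)^{-1}\Big]+O(1).$$
In particular, its expected regret is bounded if and only if that of the target is bounded.

Finally, the constant in Assumption 1 cannot be lowered for either algorithm.

**Theorem 6.** Consider Bernoulli rewards with means in $(0,1)$, and a deterministic target with $W_{\star,t}/\ln t\to\rho<1/\mathrm{kl}(\mu_\circ,\mu_\star)$. Then both algorithms satisfy
$$\mathbb E[R(T)]=T^{\,1-\rho\,\mathrm{kl}(\mu_\circ,\mu_\star)+o(1)}.$$

With $g=0$, the new algorithm thus has the same threshold as Target-UCB on Bernoulli bandits, and the same exponent below it.

### 3.4 Proof outline

Complete proofs are in Appendices A and B. The usual analysis of UCB shows that the index of $\star$ rarely falls below $\mu_\star$. That argument fails here, because the bonus of $\star$ vanishes once the learner catches up with the target. We therefore use two levels, $x=\mu_\circ+2\varepsilon$ and $y=\mu_\star-\varepsilon$.

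- Assumption 1 keeps the index of $\star$ above the lower level $x$, except in a number of episodes with finite mean.
- Sub-optimal actions are played with an index above $x$ only $O(\ln t)$ times. Hence $\star$ soon has enough samples for its empirical mean alone to stay above $y$.
- From then on, a play of $a\ne\star$ requires $I_{a,t}\ge y$. Solving this inequality gives the leading terms.

Theorem 4 uses a change of measure that keeps the target's actions fixed. Raising the mean of $a$ above $u(\underline\rho_a)$ produces a bandit for which the same target still satisfies Assumption 1, so the learner must rule that bandit out.

## 4. Target policy

We now apply the results to the three kinds of targets considered by Durand et al. (2018). Proofs are in Appendix C.

### 4.1 UCB

Here UCB is the policy with index $m_{a,t}+\sqrt{2\ln t/N_{a,t}}$, run on its own rewards.

**Corollary 7.** A UCB target satisfies Assumption 1 for every allowance. Against it:

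1. The ratio of the expected regret of Target-UCB to that of the target tends to $C/(C+2)$.
2. Target-KL-UCB with $g=0$ satisfies $\mathbb E[R(T)]/\ln T\to\sum_{a\ne\star}\Delta_aG_a(2/\Delta_a^2)$.
3. Target-KL-UCB with $g(t)=\sqrt t$ has bounded expected regret.

For Bernoulli means $0.9$ and $0.8$, the formulas give the following coefficients of $\ln T$ in the number of sub-optimal plays.

| Policy or bound | Coefficient |
|---|---|
| Bound of Durand et al. (2018) for Target-UCB | 600 |
| The UCB target | 200 |
| Target-UCB with $C=2$ (exact) | 100 |
| Optimal without a target | 22.5 |
| Target-KL-UCB with $g=0$ | 11.9 |
| Target-KL-UCB with $g(t)=\sqrt t$ | 0 |

### 4.2 $\alpha$-optimal

Suppose that in each episode the target plays $\star$ with conditional probability at least $\alpha>0$. The Azuma–Hoeffding inequality gives $\mathbb P(\tilde N_{\star,t+1}<\alpha t/2)\le e^{-\alpha^2t/2}$, so Assumption 1 holds for every allowance. A small $\alpha$ therefore costs only an additive constant. In particular, the single choice $g(t)=\sqrt t$ gives bounded regret against UCB and at most the optimal target-free constant against every $\alpha$-optimal target.

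One could ask a learner to cope only with targets that give $\star$ a positive share, as in the earlier theorem. The next result shows that Algorithm 1 remains optimal in this larger class of learners, and that some allowance has to be fixed in advance.

**Proposition 8.** For a deterministic target, let $S=\{a:\liminf_t\tilde N_{a,t}/t>0\}$. Consider a learner whose expected regret is $o(T^\beta)$ for all $\beta>0$ whenever $\star\in S$.

1. If $\star\in S$, then $\liminf_T\mathbb E[R(T)]/\ln T\ge\sum_{a\in S\setminus\{\star\}}\Delta_a/D(\nu_a,\mu_\star)$. Target-KL-UCB attains this value if every $a\notin S$ has $\tilde N_{a,t}\le g(t)$ for large $t$.
2. For every bandit, there is a deterministic target with regret $o(T)$ against which $\limsup_T\mathbb E[R(T)]/\ln T\ge\sum_{a\ne\star}\Delta_a/D(\nu_a,\mu_\star)$.

### 4.3 Average of neighbours

Place finitely many agents with independent rewards on a directed graph. Some of them, the *anchors*, run UCB. Every other agent $i$ runs Target-UCB, with the average counts of a nonempty set $\partial i$ of neighbours as its target. Let $h_a(\rho)=(1/\rho+\Delta_a^2/C)^{-1}$.

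**Corollary 9.** Suppose that every agent can reach an anchor through a chain of neighbours, and fix $a\ne\star$. The count $N^i_{a,T}$ of agent $i$ satisfies $N^i_{a,T}/\ln T\to\xi_i$ almost surely and in expectation. Here $\xi$ is the unique nonnegative solution of
$$\xi_i=\frac2{\Delta_a^2}\ \text{ at anchors},\qquad \xi_i=h_a\Big(\frac1{|\partial i|}\sum_{j\in\partial i}\xi_j\Big)\ \text{ elsewhere}.$$
If there is no anchor, every agent has linear expected regret on every Bernoulli bandit with means in $(0,1)$.

For example, take a clique with one anchor and $n$ Target-UCB agents, with $C=2$. The ratio $r$ of a learner's regret to the anchor's solves $(n-1)r^2+2r-1=0$ in the limit, so $r=1/(1+\sqrt n)$.

## 5. Conclusion and future work

A target need only play the optimal action logarithmically often for observational learning to be safe. Under this condition we identified the optimal logarithmic regret, an algorithm that attains it, and the exact regret of Target-UCB.

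Theorems 3 and 4 leave a gap when $W_{a,t}/\ln t$ oscillates, and Theorem 4 does not cover targets that react to the learner. We have not treated the boundary case $\rho\,\mathrm{kl}(\mu_\circ,\mu_\star)=1$ or optimized the additive constant. An experimental study at short horizons also remains to be done.

## Appendix A. Regret upper-bound

The exploration level $\ell_t$ and the comparison with $\mu_\star-\varepsilon$ follow the treatment of KL-UCB by Lattimore and Szepesvári (2020). The properties of $D$ below are known (Honda and Takemura, 2010; Garivier et al., 2022). The martingale in Lemma 11 is Cover's (1991) universal portfolio, and Agrawal et al. (2021) use such mixtures to control divergences like $D$.

### A.1 Preliminaries

For $p\le q\le r$ with $q,r\in(0,1)$,
$$\mathrm{kl}(p,r)-\mathrm{kl}(p,q)-\mathrm{kl}(q,r)=(q-p)\ln\frac{r(1-q)}{q(1-r)}\ge0. \tag{2}$$
We have $\ln t\le\ell_t\le3\ln t$ and $\sum_{t\ge2}e^{-\ell_t}\le1$. By Pinsker's inequality, both algorithms therefore satisfy $d_t(p,q)\ge(q-p)^2/(C\ln t)$.

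Let $\nu$ have mean $p<1$. We use three facts.

**(D1)** The function $D(\nu,\cdot)$ vanishes on $[0,p]$ and is nondecreasing and continuous on $[0,1)$. Indeed, it is convex, and mixing $\nu$ with a point mass at 1 gives $D(\nu,u)\le-\ln(1-u)$. For $u\ge p$, data processing gives $D(\nu,u)\ge\mathrm{kl}(p,u)$, with equality for Bernoulli $\nu$. In particular $D(\nu,u)\to\infty=D(\nu,1)$ as $u\to1$.

**(D2)** If $p\le u<v<1$, then $D(\nu,v)\ge D(\nu,u)+2(v-u)^2$. To see this, let $\nu'$ have mean $p'\ge v$ and put $\theta=(p'-u)/(p'-p)$. The mixture $(1-\theta)\nu'+\theta\nu$ has mean $u$, so $D(\nu,u)\le(1-\theta)\mathrm{KL}(\nu,\nu')$ by convexity. Pinsker's inequality gives $\theta\,\mathrm{KL}(\nu,\nu')\ge2(p'-u)(p'-p)\ge2(v-u)^2$. Add the two inequalities.

**(D3)** For any $\nu$ on $[0,1]$ and $u\in(0,1)$,
$$D(\nu,u)=\max_{\lambda\in[0,1]}\mathbb E_{X\sim\nu}\ln\Big(1-\lambda+\lambda\frac{1-X}{1-u}\Big)$$
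(Honda and Takemura, 2010; Garivier et al., 2022, Lemma 18). The strong law, applied at the maximizing $\lambda$, gives $\liminf_nD(\hat\nu_{a,n},u)\ge D(\nu_a,u)$ almost surely.

Consider Algorithm 1 and drop the subscripts. If $m<1$, then (D1) gives $m<U<1$ and $N\,D(\hat\nu,U)=\ell_t$. By continuity,
$$I>m\quad\Longrightarrow\quad W\,\mathrm{kl}(I,U)=\ell_t. \tag{3}$$
Both algorithms have $I\ge m$, with equality when $N\ge W$. For Algorithm 1 this holds because then $W\,\mathrm{kl}(m,U)\le N\,D(\hat\nu,U)\le\ell_t$.

Fix $\varepsilon\in(0,\Delta/3)$ and set
$$x=\mu_\circ+2\varepsilon,\qquad y=\mu_\star-\varepsilon,\qquad J=\mathrm{kl}(x,y),\qquad M=CK/\varepsilon^2 .$$
Note that $x<y$ and $M\ge K$. Let $\tau_a$ be the last $n$ with $|\hat\mu_{a,n}-\mu_a|>\varepsilon$, or $0$ if there is none, and let $\tau=\sum_a\tau_a$. By Hoeffding's lemma, $\exp(\pm4\varepsilon n(\hat\mu_{a,n}-\mu_a)-2n\varepsilon^2)$ are supermartingales. Ville's maximal inequality then gives $\mathbb P(\tau_a\ge n)\le2e^{-2n\varepsilon^2}$, so
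$$\mathbb E[\tau_a]\le\varepsilon^{-2}. \tag{4}$$

### A.2 Sub-optimal plays with a large index

For $a\ne\star$ and $z\in\{x,y\}$, let $Y_{a,T}(z)$ count the episodes $K<t<T$ in which $a$ is played and $I_{a,t}\ge z$.

**Lemma 10.** For both algorithms,
$$Y_{a,T}(z)\le\tau_a+\Big(\frac1{\overline W_{a,T}}+d_T(\mu_a+\varepsilon,z)\Big)^{-1}\le\tau_a+\frac{C\ln T}{\varepsilon^2}.$$

*Proof.* Take a counted episode with $n=N_{a,t}>\tau_a$. Then $m\le\mu_a+\varepsilon<z\le I$. We claim that
$$\frac1n\ge\frac1{W_{a,t}}+d_t(\mu_a+\varepsilon,z).$$
For Target-UCB this follows by squaring the bonus in (1). For Algorithm 1, (D1), (2) and (3) give
$$\frac{\ell_t}n=D(\hat\nu,U)\ge\mathrm{kl}(m,I)+\mathrm{kl}(I,U)\ge\mathrm{kl}(\mu_a+\varepsilon,z)+\frac{\ell_t}{W_{a,t}}.$$
Now $W_{a,t}\le\overline W_{a,T}$ and $d_t\ge d_T$, and distinct counted episodes have distinct positive values of $n$. This proves the first inequality. The second uses $z-\mu_a-\varepsilon\ge\varepsilon$. ∎

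### A.3 Under-estimating the optimal action

**Lemma 11.** Fix $t>K$ and $w>0$. The bound
$$\mathbb P(I_{\star,t}<x,\ W_{\star,t}\ge w)\le\frac1{2\varepsilon^2}\max\{e^{-wJ},e^{-\ell_t},t^{-2C}\}$$
holds for Target-UCB. It holds for Algorithm 1 if $wJ\ge\ell_t$ or if $\nu_\star$ is Bernoulli.

*Proof.* In both cases we include the event in one that depends only on the reward sequence of $\star$. No independence from the target is needed.

*Target-UCB.* Let $b_n=\sqrt{C\ln t\,(1/n-1/w)_+}$. On the event, $\hat\mu_{\star,n}<x-b_n$ for some $n$ with $b_n<x$. For a given such $n$, the Chernoff–Hoeffding bound shows that this has probability at most $\exp(-n\,\mathrm{kl}(x-b_n,\mu_\star))$. Applying (2) twice and then Pinsker's inequality,
$$n\,\mathrm{kl}(x-b_n,\mu_\star)\ge2C\ln t\,(1-n/w)_++nJ+2n\varepsilon^2\ge\min\{2C\ln t,\,wJ\}+2n\varepsilon^2 .$$
The last step uses a convex combination when $n\le w$, and is immediate when $n>w$. Sum over $n$, using $\sum_{n\ge1}e^{-2n\varepsilon^2}\le1/(2\varepsilon^2)$.

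*Algorithm 1.* Let $\zeta=\min\{\ell_t,wJ\}$ and $n=N_{\star,t}$. On the event we have $m\le I<x$, and we claim that
$$n\,D(\hat\nu_{\star,n},y)\ge\zeta. \tag{5}$$
If $U\le y$, this follows from $nD(\hat\nu_{\star,n},U)=\ell_t$. If $U>y$, then
$$\ell_t\ge W\,\mathrm{kl}(I,U)\ge w\,\mathrm{kl}(x,U)>wJ,$$
so we must be in the Bernoulli case. Let $\varphi(q)=n\,\mathrm{kl}(m,q)-w\,\mathrm{kl}(x,q)$, which is nonnegative at $q=x$ and at $q=U$. Its derivative is
$$\varphi'(q)=\frac{n(q-m)-w(q-x)}{q(1-q)}.$$
The numerator is affine and positive at $x$, so it can only change sign from positive to negative on $[x,U]$. Thus $\varphi$ attains its minimum over $[x,U]$ at an endpoint. Hence $\varphi(y)\ge0$, which gives (5).

Let $X_1,X_2,\dots$ be the rewards of $\star$, and define the nonnegative martingale of mean one
$$Q_n=\int_0^1\prod_{i\le n}\Big(1-\lambda+\lambda\frac{1-X_i}{1-\mu_\star}\Big)\,d\lambda .$$
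The integrand is a nonnegative combination of the polynomials $\binom nk\lambda^k(1-\lambda)^{n-k}$. Each of these is at most 1 and has integral $1/(n+1)$. By (D3), it follows that $(n+1)Q_n\ge\exp(nD(\hat\nu_{\star,n},\mu_\star))$. With (D2) and (5), the event implies that for some $n$,
$$Q_n\ge\frac{e^{\zeta+2n\varepsilon^2}}{n+1}\ge2\varepsilon^2e^{\zeta}.$$
Ville's inequality completes the proof. ∎

Let $Z_T$ count the episodes $K<t<T$ with $I_{\star,t}<x$. Lemma 11 with $w=\ell_t/J$ gives
$$\mathbb E[Z_T]\le B_\varepsilon(T)+\frac1{2\varepsilon^2}\sum_{t\ge2}\big(e^{-\ell_t}+t^{-2C}\big)\le B_\varepsilon(T)+\frac C{(2C-1)\varepsilon^2}. \tag{6}$$

### A.4 Putting everything together

Let $\sigma$ be the last episode $K<t<T$ with $I_{\star,t}<y$, or $K$ if there is none. Suppose that $\sigma>K$. Then $m_{\star,\sigma}<y$, so $N_{\star,\sigma}\le\tau_\star$. Whenever $a\ne\star$ is played after initialization, either $I_{\star,t}<x$ or $I_{a,t}\ge x$. Counting the episodes before $\sigma$ and applying Lemma 10,
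$$\sigma-1\le\tau_\star+(K-1)+Z_T+\sum_{a\ne\star}Y_{a,\sigma}(x)\le K-1+\tau+Z_T+M\ln\sigma .$$
Concavity gives $M\ln\sigma\le\sigma/2+M\ln(2M)-M$. Since $K\le M$, we obtain
$$\sigma\le2\big(\tau+Z_T+M\ln(2M)\big). \tag{7}$$
This also holds when $\sigma=K$.

After episode $\sigma$, every play of $a\neq\star$ is counted in $Y_{a,T}(y)$. Therefore
$$R(T)\le\Delta_{\max}\,\sigma+\sum_{a\ne\star}\Delta_aY_{a,T}(y). \tag{8}$$
Taking expectations and using Lemma 10, (4), (6) and (7) gives the bound of Theorem 2.

Under Assumption 1 we have $\rho J>1$ for small $\varepsilon$. Since $\ell_t/\ln t\to1$, it follows that $B_\varepsilon(\infty)<\infty$. This proves Theorem 2. ∎

For such $\varepsilon$, the variable $V=3\tau+2Z_\infty+2M\ln(2M)$ is integrable. The same counting gives
$$\sum_{a\ne\star}N_{a,T}\le V+M\ln T\qquad\text{for all }T. \tag{9}$$

### A.5 The asymptotic constant

We prove Theorem 3. The statement on bounded regret follows directly from Theorem 2.

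For the limit, fix $a\neq\star$ and a small $\varepsilon$. Let $u_\varepsilon\in[y,1]$ solve $\mathrm{kl}(y,u_\varepsilon)=1/\overline\rho_a$, and take a rational $v\in(\mu_a,u_\varepsilon)$. Consider an episode counted in $Y_{a,T}(y)$ with $N_{a,t}>\tau_a$. Then $m<y\le I\le U$, so (3) gives $W_{a,t}\,\mathrm{kl}(y,U)\ge\ell_t$.

If $v\le y$, then $U\ge v$. If $v>y$, then $\overline\rho_a\,\mathrm{kl}(y,v)<1$. In that case $W_{a,t}\,\mathrm{kl}(y,v)<\ell_t$ for all large $t$, and again $U\ge v$.

Apart from a finite number of episodes that does not depend on $T$, each counted episode therefore has a count $n=N_{a,t}$ with $n\,D(\hat\nu_{a,n},v)\le\ell_T$. Apply the strong law in (D3) to all rational $v$ at once, and let $v\uparrow u_\varepsilon$. This gives
$$\limsup_{T\to\infty}\frac{Y_{a,T}(y)}{\ln T}\le\frac1{D(\nu_a,u_\varepsilon)}\qquad\text{almost surely}.$$

By Lemma 10, the ratio is at most the integrable variable $\tau_a+C/\varepsilon^2$ for $T\ge3$. The reverse Fatou lemma, (8) and $\sigma\le V$ yield
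$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\ln T}\le\sum_{a\ne\star}\Delta_a\,\mathbb E\Big[\frac1{D(\nu_a,u_\varepsilon)}\Big].$$
As $\varepsilon\to0$ we have $u_\varepsilon\to u(\overline\rho_a)$, while $D(\nu_a,u_\varepsilon)\ge2(2\Delta/3)^2$. Bounded convergence completes the proof. ∎

## Appendix B. Regret lower-bounds

### B.1 Arbitrary learners

Against a deterministic target, a learner is an ordinary bandit policy. Let two bandits $\nu$ and $\nu'$ differ only at $a$, which is sub-optimal in $\nu$ and uniquely optimal in $\nu'$. The change-of-measure inequality of Garivier et al. (2019) states that
$$\mathbb E_\nu[N_{a,T}]\,\mathrm{KL}(\nu_a,\nu_a')\ge\mathrm{kl}\Big(\frac{\mathbb E_\nu[N_{a,T}]}{T-1},\frac{\mathbb E_{\nu'}[N_{a,T}]}{T-1}\Big).$$
Suppose that the regret is $o(T^\beta)$ on both bandits for all $\beta>0$. Since $\mathrm{kl}(p,q)\ge(1-p)\ln\frac1{1-q}-\ln2$, we get
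$$\liminf_{T\to\infty}\frac{\mathbb E_\nu[N_{a,T}]}{\ln T}\ge\frac1{\mathrm{KL}(\nu_a,\nu_a')}. \tag{10}$$

*Proof of Theorem 4.* First let the target be deterministic, and take $a\ne\star$ with $\underline\rho_a>0$. Choose any $\nu_a'$ with mean $\mu'\in(u(\underline\rho_a),1)$. In $\nu'$ the optimal action is $a$, the second largest mean is $\mu_\star$, and $\underline\rho_a>1/\mathrm{kl}(\mu_\star,\mu')$. The same target thus satisfies Assumption 1 for $\nu'$, and (10) applies. Optimizing over $\nu_a'$ and using the continuity of $D$ gives $\liminf_T\mathbb E[N_{a,T}]/\ln T\ge G_a(\underline\rho_a)$. For $\underline\rho_a=0$ this is trivial.

Now let the target be oblivious. By the Borel–Cantelli lemma, almost every realization is a deterministic target satisfying Assumption 1. By independence, conditioning on the realization gives the deterministic problem. Fatou's lemma finishes the proof. ∎

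### B.2 Target-UCB

We prove Theorem 5. Fix a small $\varepsilon$ and put
$$H_{a,t}=\Big(\frac1{\tilde N_{a,t}}+\frac{\Delta_a^2}{C\ln t}\Big)^{-1},\qquad \gamma=(1-3\varepsilon/\Delta)^{-2}.$$
Lemma 10 and (7) give
$$N_{a,T}\le V+\gamma H_{a,T}. \tag{11}$$

For the reverse direction, let $E_T$ be the event $\{V+M\ln T<T/2-1\}$. Its complement has probability $O(1/T)$ by Markov's inequality, and almost surely $E_T$ holds for all large $T$.

On $E_T$, (9) gives $N_{\star,T}>T/2$. Let $s<T$ be the last episode in which $\star$ is played. Then $s>T/2$ and $N_{\star,s}>T/2-1>\max\{\tau_\star,\,C\ln T/\varepsilon^2\}$. Hence every action satisfies $I_{a,s}\le I_{\star,s}\le\mu_\star+2\varepsilon$.

The bonus of $a\ne\star$ at episode $s$ is therefore at most $\Delta_a+3\varepsilon$ if $N_{a,s}>\tau_a$, and at most $2$ otherwise. By (1), a bonus of at most $b$, with $b\ge\Delta_a$, implies $H_{a,s}\le(b/\Delta_a)^2N_{a,s}$. Consequently,
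$$H_{a,s}\le\gamma N_{a,s}+4\tau_a/\Delta^2. \tag{12}$$

The map $(p,q)\mapsto(1/p+1/q)^{-1}$ is 1-Lipschitz in each variable, so
$$H_{a,T}-H_{a,s}\le\tilde N_{a,T}-\tilde N_{a,s}+C\ln2/\Delta^2 .$$
The target's increments sum to at most $T-s$, while the learner makes $T-s-1$ sub-optimal plays between $s$ and $T$. On $E_T$ we thus have
$$\sum_{a\ne\star}H_{a,T}\le\gamma\sum_{a\ne\star}N_{a,T}+1+\frac{4\tau+KC}{\Delta^2}.$$
Since $H_{a,T}\le C\ln T/\Delta^2$, the complement of $E_T$ contributes $o(1)$ in expectation. Hence $\sum_{a\neq\star}\mathbb E[H_{a,T}]\le\gamma\sum_{a\neq\star}\mathbb E[N_{a,T}]+O(1)$.

Let $L_T=\sum_{a\ne\star}\Delta_a\mathbb E[H_{a,T}]$ and $e_a=\mathbb E[V+\gamma H_{a,T}-N_{a,T}]$. Each $e_a$ is nonnegative by (11), so
$$0\le\sum_{a\ne\star}\Delta_ae_a\le\sum_{a\ne\star}e_a\le(\gamma-1/\gamma)L_T/\Delta+O(1).$$
Moreover $\mathbb E[R(T)]=\gamma L_T-\sum_{a\neq\star}\Delta_ae_a+O(1)$. Since $\gamma\to1$ as $\varepsilon\to0$, the formula follows.

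Finally, by monotone convergence, $L_T$ increases to the target's total expected regret. This gives the last statement of the theorem. ∎

Inequalities (11) and (12), with $N_{a,T}\ge N_{a,s}$ and $\ln s/\ln T\to1$, also show that almost surely
$$h_a(\underline\rho_a)\le\liminf_T\frac{N_{a,T}}{\ln T}\le\limsup_T\frac{N_{a,T}}{\ln T}\le h_a(\overline\rho_a). \tag{13}$$

### B.3 Below the threshold

We prove Theorem 6. For the upper bound, apply Lemma 11 with $w=W_{\star,t}$; its bound is trivial when $w=0$. Since $\rho J<1$, we get $\mathbb E[Z_T]\le T^{1-\rho J+o(1)}$. By (7), (8) and Lemma 10, $\mathbb E[R(T)]\le2\mathbb E[Z_T]+O(\ln T)$. Now let $\varepsilon\to0$.

For the lower bound, let $b$ be an action with mean $\mu_\circ$ and fix $q\in(0,\mu_\circ)$. Put $n=\lfloor\overline W_{\star,T}\rfloor+1=(\rho+o(1))\ln T$. Consider the independent events
$$F_1=\{\hat\mu_{\star,n}<q\},\qquad F_2=\{\hat\mu_{b,j}\ge q\text{ for all }j\ge1\}.$$

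The event $F_2$ says that a random walk with positive drift never becomes negative. Its probability is positive and does not depend on $T$. For $F_1$, let $k$ be the largest integer with $k<nq$. The standard lower bound on binomial probabilities gives
$$\mathbb P(F_1)\ge\frac{e^{-n\,\mathrm{kl}(k/n,\mu_\star)}}{n+1}=T^{-\rho\,\mathrm{kl}(q,\mu_\star)+o(1)}.$$

On $F_1\cap F_2$, whenever $K<t<T$ and $N_{\star,t}=n$, we have $N_{\star,t}>W_{\star,t}$ and so $I_{\star,t}=\hat\mu_{\star,n}<q\le I_{b,t}$. Thus $\star$ is played at most $n$ times, and $R(T)\ge\Delta(T-1-n)$. Letting $q\uparrow\mu_\circ$ completes the proof. ∎

## Appendix C. Target policies

### C.1 UCB

UCB is the index (1) with $C=2$ and all target counts equal to $\infty$. The proofs of (9) and (11)–(13) do not use the sum of the target's counts, so they apply to UCB. Its counts thus satisfy (9), and $N_{a,t}/\ln t\to2/\Delta_a^2$ almost surely. By (9), the convergence also holds in expectation.

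We use the following observation twice. Suppose an agent satisfies (9) with $V$ integrable, and a target satisfies $\tilde N_{\star,t}\ge N_{\star,t}/k$ for that agent's counts and a fixed $k$. For any $\rho$ and all large $t$, the event $W_{\star,t}<\rho\ln t$ then implies $V>t/2$. Since $\sum_t\mathbb P(V>t/2)<\infty$, the target satisfies Assumption 1.

*Proof of Corollary 7.* The observation with $k=1$ gives Assumption 1. Item 1 follows from Theorem 5 and bounded convergence, since $h_a(2/\Delta_a^2)=\frac C{C+2}\cdot\frac2{\Delta_a^2}$. Item 2 follows from Theorems 3 and 4. For item 3, the target's bound (9) gives $\sup_tW_{a,t}\le V+\sup_t(M\ln t-\sqrt t)_+$. This is integrable, so Theorem 3 applies. ∎

### C.2 Targets with a positive share

*Proof of Proposition 8.* For $a\in S\setminus\{\star\}$, inequality (10) applies to every $\nu_a'$ with mean in $(\mu_\star,1)$. This gives the lower bound in item 1. The upper bound is Theorem 3, with $\overline\rho_a=0$ for $a\notin S$.

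For item 2, let $L=\sum_{a\ne\star}\Delta_a/D(\nu_a,\mu_\star)$ and build the target in stages. In stage $k\ge1$, it plays the sub-optimal actions in rotation on the episodes divisible by $2^k$, and plays $\star$ otherwise. If stage $k$ lasted forever, $S$ would contain every action. Item 1 therefore provides an arbitrarily large $T_k$ with $\mathbb E[R(T_k)]\ge(1-1/k)L\ln T_k$. Start stage $k+1$ at episode $T_k$, which does not affect $R(T_k)$. The resulting target has regret $o(T)$ and forces the stated limit superior. ∎

### C.3 Networks

*Proof of Corollary 9.* Anchors satisfy (9). If some neighbour of $i$ satisfies (9), the observation in C.1 with $k=|\partial i|$ shows that the target of $i$ satisfies Assumption 1. Appendix A allows targets that react to the learner, so $i$ satisfies (9) too. By induction on the distance to an anchor, (9) and (13) hold for every agent.

Let $\delta_i$ be the difference between the limit superior and the limit inferior of $N^i_{a,T}/\ln T$, both of which are finite by (9). Since $h_a$ is increasing and 1-Lipschitz, (13) gives
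$$\delta_i\le\frac1{|\partial i|}\sum_{j\in\partial i}\delta_j$$
away from the anchors, while $\delta_i=0$ at the anchors. If $\delta$ attains its maximum at a non-anchor, it also attains it at all neighbours of that agent, and hence at some anchor. Thus $\delta=0$.

The limits therefore exist, and by (13) they solve the stated system. The same maximum argument, applied to $|\xi_i-\xi_i'|$ for two solutions, gives uniqueness. Convergence in expectation follows from (9) by domination.

Now suppose that there is no anchor, and fix $b\ne\star$. With positive probability, every agent's first reward from $\star$ is $0$ and its first reward from $b$ is $1$. On this event, as long as all agents have played $\star$ exactly once, each of them gives $\star$ index $0$ and gives $b$ a positive index. By induction, no agent plays $\star$ again, so every agent has linear expected regret. ∎
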